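# Minimax Treatment Choice When Only the Optimal Treatment Satisfies a Global Propensity Tail

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax regret exponent for learning an individualized treatment rule when a global propensity tail is imposed on the optimal treatment alone. Inferior treatments may never be observed. The model has finitely many unconfounded treatments, a covariate density bounded below on $[0,1]^d$, responses in a known Hölder ball of order $\beta>1$, sub-Gaussian residuals of known scale, and a margin exponent $\alpha\in[0,1]$. Let $\gamma>1$ be the overlap exponent and put $\kappa=\gamma/(\gamma-1)$. For sufficiently permissive class constants, the minimax regret is $n^{-\rho+o(1)}$, where

$$
\rho=\min\left\{\frac{1+\alpha}{2+\alpha\kappa+(d-\min\{1,\alpha\beta\})/\beta},\ \ \frac{2}{2+\kappa+(d-1)/\beta},\ \ \frac{1+d}{2+d\kappa}\right\}.
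$$

One pessimistic rule attains this exponent without using $\alpha$, $\gamma$ or the propensities. We also find, up to logarithms, the minimax rate when every treatment satisfies the tail. The same rule attains it, and it is strictly faster whenever $\alpha\beta>1$. The first upper bound rests on a volume inequality showing that smoothness alone limits how often a decision region can be thin.

## 1 Introduction

This paper finds the minimax regret exponent for treatment choice when only the optimal treatment is required to have overlap, and even that overlap is weak. Let $e_*(x)$ be the probability that a unit with covariate $x$ receives a treatment that is optimal at $x$. Our only overlap restriction is

$$P\{e_*(X)\le t\}\le C_{\rm o}t^{\gamma-1}.$$

We assume unconfoundedness, a covariate density bounded below on a cube, known Hölder smoothness $\beta>1$, sub-Gaussian residuals and a margin condition. For sufficiently permissive class constants, Theorem 1 shows that the minimax regret is $n^{-\rho+o(1)}$, with $\rho$ as displayed in the abstract. This holds in every dimension and for every $\gamma\in(1,\infty)$.

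The starting point is the response-recovery theorem of CausalSmith [2026], which builds on Dorn [2025]. If a treatment's propensity satisfies a global tail, its response can be recovered in supremum norm at the minimax rate $n^{-\beta/(2\beta+d\kappa)}$. Concentration of the treated units on thin strips does not affect that rate. A main reason to recover responses is to choose between treatments. For that purpose a tail restriction on every treatment is hard to defend, since propensities are often small precisely because a treatment is a poor choice. We therefore ask what can be learned without it.

Under the weaker restriction, the geometry matters. A treatment is guaranteed to be observed only where it is optimal, and that region can be a thin strip or a small corner. Three consequences follow within our model (Corollary 1).

- **A threshold for fast rates.** The exponent $\rho$ exceeds $1/2$ for some smoothness and margin exactly when $\gamma>2$. The same value separates finite from infinite efficiency bounds for average treatment effects.
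- **The value of observing inferior treatments.** Requiring the tail for every treatment strictly improves the exponent whenever $\alpha\beta>1$.
- **Loss of smoothness.** When $\gamma$ is close enough to one, $\rho=(1+d)/(2+d\kappa)$, which involves neither $\beta$ nor $\alpha$.

The rule computes a bias-aware lower confidence bound for each response and selects the largest. It has no bandwidth and estimates no propensity.

The main difficulty is to limit how thin decision regions can be, without assuming any regularity of their shape. Theorem 3 does this. Take points in a fraction $v$ of the cubes of side $h$. The surrounding sets on which response differences of size at least $h^\beta$ keep their signs have total volume at least $v^\beta h^{o(1)}$. The power $\beta$ is sharp. The converse bounds use two-valued outcomes, and remain valid when the covariate law and the propensities are known.

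Sections 2–4 give related work, the model and the regret theorems. Section 5 states the volume inequality, and Section 6 discusses limitations. The appendices contain the proofs.

## 2 Related work

The polynomial propensity tail follows Ma and Wang [2020] and Dorn [2025]. Khan and Tamer [2010] study the failure of root-$n$ estimation under weak overlap. CausalSmith [2026] removes a local anti-concentration condition from Dorn's regression theory by ordering the treated masses of small cells. We borrow its setwise mass inequality (Lemma 1), and Theorem 3 is modeled on its ordered profile. That argument needs a tail for the treatment on the entire cube. It does not apply when the treatment is observed only on an unknown decision region.

Regret bounds for treatment rules go back to Manski [2004]; see also Qian and Murphy [2011] and Kitagawa and Tetenov [2018]. The margin condition is due to Mammen and Tsybakov [1999]. In classification, Audibert and Tsybakov [2007] obtain the exponent $\beta(1+\alpha)/(2\beta+d)$ under their strong density assumption. Our exponent under a tail for every treatment tends to this value as $\gamma\to\infty$.

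Pessimism and coverage of the optimal policy come from offline reinforcement learning [Jin, Yang and Wang, 2021; Rashidinejad et al., 2021]. The closest work on treatment choice is Jin, Ren, Yang and Wang [2022]. With known propensities, a class of finite Natarajan dimension and $e_*$ bounded below, they obtain the minimax rate $n^{-1/2}$, the same power as under uniform overlap. Our results show that the two kinds of overlap lead to different powers once smoothness and a margin are available.

For smooth contextual bandits, Hu, Kallus and Mao [2022] assume that each optimal decision region fills a fixed fraction of every small ball centered in it. We make no such assumption. Counting undecided cubes through the margin condition is an idea of Perchet and Rigollet [2013]. Kpotufe and Martinet [2021] and Zamolodtchikov [2026] treat covariate shift with smoothness at most one.

The confidence bounds use the weights of Sacks and Ylvisaker [1978]; see also Donoho [1994]. The geometric proof uses Yomdin's [1987] method of alternating Taylor approximation and semialgebraic reparametrization. Yomdin uses it to bound volumes from above, whereas we need a lower bound.

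## 3 Setup and assumptions

Positive constants $c,C$ depend only on fixed parameters and may change between displays. We write $\|\cdot\|$ for the maximum norm, $\|\cdot\|_2$ for the Euclidean norm and $|E|$ for Lebesgue measure.

### 3.1 Sample and target

The covariate $X$ lies in $\mathcal X=[0,1]^d$ and the treatment $A$ lies in $\{0,\dots,K-1\}$, with $K\ge2$. For potential outcomes $Y(a)$, define the responses, gaps and propensities by

$$
\mu_a(x)=\mathbb E[Y(a)\mid X=x],\qquad G_a=\max_b\mu_b-\mu_a,\qquad e_a(x)=P(A=a\mid X=x).
$$

Treatment $a$ is optimal at $x$ if $G_a(x)=0$. Let $e_*(x)$ be the sum of $e_a(x)$ over the treatments optimal at $x$. The regret of a rule $\pi$ is

$$\operatorname{Reg}(\pi)=\int G_{\pi(x)}(x)\,dP_X(x).$$

### 3.2 Cube smoothness

Fix $\beta>1$ and put $m=\lceil\beta\rceil-1$. The ball $\mathcal H^\beta(L)$ consists of the functions on $\mathcal X$ whose partial derivatives through order $m$ are continuous and bounded by $L$, and whose derivatives of order $m$ are $(\beta-m)$-Hölder with constant $L$. Let $\mathbb P_m$ be the space of polynomials of degree at most $m$, and let $q$ be its dimension. The Taylor polynomial $T_xg\in\mathbb P_m$ of $g\in\mathcal H^\beta(L)$ satisfies

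$$
|g(y)-T_xg(y)|\le L_0\|y-x\|^\beta,\qquad L_0=d^mL/m!. \tag{1}
$$

### 3.3 Sampling and observational restrictions

**Assumption 1 (Sampling).** The observations $(X_i,A_i,Y_i)_{i\le n}$ are independent and identically distributed, $Y=Y(A)$, and $A$ is independent of the potential outcomes given $X$.

**Assumption 2 (Density).** $X$ has a density bounded below by $c_f>0$ on $\mathcal X$.

**Assumption 3 (Responses).** For each $a$, $\mu_a\in\mathcal H^\beta(L)$ and $\mathbb E[e^{t(Y(a)-\mu_a(X))}\mid X]\le e^{B^2t^2/2}$ for all real $t$.

**Assumption 4 (Margin).** For each $a$ and $t>0$, $P\{0<G_a(X)\le t\}\le C_{\rm m}t^\alpha$, where $\alpha\in[0,1]$.

Exact ties are allowed. The range of $\alpha$ is the usual one: with Lipschitz responses and a density bounded below, $\alpha>1$ forces one treatment to be optimal everywhere [see Perchet and Rigollet, 2013].

**Assumption 5 (Tail for the optimal treatment).** $P\{e_*(X)\le t\}\le C_{\rm o}t^{\gamma-1}$ for $t\in[0,1]$, where $1<\gamma<\infty$ and $C_{\rm o}\ge1$.

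Under this assumption a response need not be identified where its treatment is inferior. For comparison we also consider a stronger restriction.

**Assumption 6 (Tail for every treatment).** The bound of Assumption 5 also holds with each $e_a$ in place of $e_*$.

### 3.4 Law classes and regret exponents

**Definition 1 (Law classes).** The class $\mathcal P_\gamma$ consists of the laws satisfying Assumptions 1–5. Its subclass $\mathcal P_\gamma^{\rm all}$ also satisfies Assumption 6. The minimax regret over a class $\mathcal P$ is

$$\mathcal R_n(\mathcal P)=\inf_{\tilde\pi}\sup_{P\in\mathcal P}\mathbb E\operatorname{Reg}(\tilde\pi).$$

The class constants are *permissive* if $c_f\le1/2$, $C_{\rm o}\ge K^{\gamma-1}$, and $C_{\rm m}$ exceeds a threshold depending only on $d,\beta,L,B$. Only the lower bounds require this.

**Definition 2 (Exponents).** Put $\kappa=\gamma/(\gamma-1)$, $\xi=\min\{1,\alpha\beta\}$ and

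$$
\phi(s,b)=\frac{1+s}{2+s\kappa+(d-b)/\beta},\qquad
\phi_{\rm all}(s)=\frac{1+\max\{\alpha,s\}}{2+d/\beta+(\kappa-1)s}.
$$

Set $\rho_1=\phi(\alpha,\xi)$, $\rho_2=\phi(1,1)$, $\rho_3=\phi(d,d)$, and

$$
\rho=\min\{\rho_1,\rho_2,\rho_3\},\qquad
\rho_{\rm all}=\min\big\{\phi_{\rm all}(\min\{\alpha,d/\beta\}),\ \phi_{\rm all}(d/\beta)\big\}.
$$

Both $\rho$ and $\rho_{\rm all}$ are at most one.

## 4 Main results

### 4.1 Construction

**Algorithm 1 (Pessimistic rule $\hat\pi$).** Given $n\ge3$, the constants $\beta,L,B$ and a point $x$, proceed as follows.

1. For each treatment $a$, consider weights $(w_i)_{i:A_i=a}$ such that $\sum_iw_ip(X_i)=p(x)$ for all $p\in\mathbb P_m$.
2. Among them, minimize
$$\|w\|_x=L_0\sum_i|w_i|\,\|X_i-x\|^\beta+B\sqrt{2\log n}\,\|w\|_2 .$$
Call the minimum $W_a(x)$ and put $\hat\mu_a(x)=\sum_iw_iY_i$ at the minimizer. If no such weights exist, put $W_a(x)=\infty$ and $\hat\mu_a(x)=0$.
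3. Output the smallest $a$ that maximizes $\hat\mu_a(x)-W_a(x)$.

Step 2 is a convex program. Its minimizer is unique, because $\|w\|_2$ is strictly convex on $\{\sum_i w_i=1\}$. The minimizer is semialgebraic in the program's coefficients, so the rule is measurable.

### 4.2 Regret guarantees

**Theorem 1 (Tail for the optimal treatment).** *Fix $d\ge1$, $K\ge2$, $\beta>1$, $\alpha\in[0,1]$, $\gamma\in(1,\infty)$ and the class constants.*

*(i) For every $\varepsilon>0$ there is $C_\varepsilon$ such that, for all $n\ge3$,*
$$\sup_{P\in\mathcal P_\gamma}\mathbb E\operatorname{Reg}(\hat\pi)\le C_\varepsilon n^{-\rho+\varepsilon}.$$
*If $\gamma\ge2$ and $\alpha\beta\ne1$, the factor $n^\varepsilon$ can be replaced by a power of $\log n$.*

*(ii) If the constants are permissive, then $\mathcal R_n(\mathcal P_\gamma)\ge cn^{-\rho}$ for all large $n$. This holds with outcomes in $\{-B,B\}$, even when the covariate law and propensities are known. If $K\ge3$, or $\alpha=1$, or $\alpha\beta\le1$, it holds with uniform covariates.*

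The same rule takes advantage of overlap for inferior treatments when it is present.

**Theorem 2 (Tail for every treatment).** *For parameters as in Theorem 1 and all $n\ge3$,*
$$\sup_{P\in\mathcal P^{\rm all}_\gamma}\mathbb E\operatorname{Reg}(\hat\pi)\le Cn^{-\rho_{\rm all}}(\log n)^2 .$$
*If the constants are permissive, then $\mathcal R_n(\mathcal P^{\rm all}_\gamma)\ge cn^{-\rho_{\rm all}}$ for all large $n$.*

The usual plug-in argument raises the supremum-norm rate to the power $1+\alpha$, giving the exponent $\beta(1+\alpha)/(2\beta+d\kappa)$. This equals $\rho_{\rm all}$ when $\alpha\beta\ge d$ and is strictly smaller otherwise.

**Corollary 1 (Phase structure).**

*(a) $\rho>1/2$ if and only if $\alpha\beta(2-\kappa)>d-\xi$. In particular, $\rho\le1/2$ whenever $\gamma\le2$.*

*(b) $\rho=\rho_{\rm all}$ if $\alpha\beta\le1$ and $\rho=\rho_1$. In all other cases $\rho<\rho_{\rm all}$.*

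*(c) $\rho=\rho_1$ if $\kappa\le2+(d-\xi)/\beta$, and $\rho=\rho_3$ if $\kappa\ge2+(d+1)/\beta$. If $\alpha\beta\ge1$, then $\rho=\rho_2$ between these values.*

For example, take $\alpha=1$ and $\gamma=2$, and let $\beta\to\infty$. Then $\rho_{\rm all}\to1$ while $\rho\to1/2$.

### 4.3 Statistical explanation

The following calculation motivates the exponents. Deciding a gap of size $\delta=h^\beta$ takes about $\delta^{-2}$ observations in a cube of side $h$. Suppose such gaps occupy covariate mass $\delta^s$, spread over $h^{b-d}$ cubes. The tail guarantees only $n\delta^{s\kappa}$ optimally treated units there. Errors can therefore persist when $n\delta^{2+s\kappa+(d-b)/\beta}\le1$, at a cost of $\delta^{1+s}=n^{-\phi(s,b)}$.

The problem is to find which pairs $(s,b)$ can occur. The margin gives $s\ge\alpha$, and together with smoothness it gives $b\ge\xi$. The volume inequality gives $s\le b$, and a localized version sharpens this when $b<1$. The relevant extreme pairs are $(\alpha,\xi)$, $(1,1)$ and $(d,d)$. They describe a slab that saturates the margin, a strip of width $\delta$ and a corner of side $\delta$.

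## 5 Local geometry of decision regions

Decision regions of smooth responses can have cusps, curved strips and tiny components. The next theorem shows that they cannot be very thin in many places at once.

**Theorem 3 (Volume inequality).** *Fix $d,k\ge1$, $\beta>1$ and $\varepsilon>0$. There is $C_*\ge1$, depending only on these, with the following property. Let $F_1,\dots,F_k\in\mathcal H^\beta(1)$ and $0<h\le1$. Let $x_1,\dots,x_M\in\mathcal X$ be at pairwise distance at least $h$, and let $p_{ij}\in\mathbb P_m$. Define $U_i$ as the set of $y\in\mathcal X$ with $\|y-x_i\|<h/2$ such that, for every $j\le k$:*

- *$F_j(y)>0$ if $F_j(x_i)\ge h^\beta$;*
- *$|p_{ij}(y)|\ge|p_{ij}(x_i)|/C_*$.*

*Then*
$$\sum_{i=1}^M|U_i|\ge C_*^{-1}h^\varepsilon\,(Mh^d)^\beta .$$

In the application the $F_j$ are response differences. The first condition keeps clearly inferior treatments inferior on $U_i$. The second prevents a polynomial from being large at $x_i$ but small where the data lie.

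Lipschitz continuity alone gives the much weaker bound $cMh^{\beta d}$. The power $\beta$ cannot be improved. To see this, take $F_1(y)=h^\beta-(y_1+\dots+y_l)/d$ and an $h$-grid on the face $y_1=\dots=y_l=0$. Then $Mh^d\asymp h^l$ and $\sum_i|U_i|\le Ch^{\beta l}$.

Applying the theorem to the $i$ smallest sets shows that the $i$th smallest relative volume $|U_j|/h^d$ is at least $C_*^{-1}h^\varepsilon(ih^d)^{\beta-1}$. This has the form of the ordered treated-mass profile in CausalSmith [2026], with $\beta-1$ in place of $1/(\gamma-1)$. Here the profile follows from smoothness alone.

## 6 Discussion

For response recovery, a global tail makes the local shape of the treated design irrelevant. For treatment choice this remains so if every treatment satisfies the tail: Theorem 2 needs no geometry. If only the optimal treatment does, thin decision regions can be least favorable. Theorem 3 shows that, at the level of exponents, no region is worse than a slab, a strip or a corner.

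### 6.1 Limitations and future work

Theorem 1 determines the exponent and leaves a factor $n^{o(1)}$ open. The rule needs $\beta$, $L$ and $B$.

Several lower bounds use the boundary of the cube. Those for Theorem 2, and for Theorem 1 with $K=2$ and $1/\beta<\alpha<1$, may also use covariate densities that are not uniformly bounded above. We do not determine the exponents in those cases when the density is also bounded above, or on domains without boundary. Models in which inferior treatments satisfy a second, weaker tail also remain open.

# Appendices

## A Upper-bound lemmas

Write $\nu_a(E)=P(X\in E,A=a)$. In Appendices A and E, dyadic cubes are closed.

### A.1 Setwise mass

**Lemma 1.** *Under Assumption 5, $P\{X\in E,\ G_A(X)=0\}\ge cP_X(E)^\kappa$ for every measurable $E$. Under Assumption 6, also $\nu_a(E)\ge cP_X(E)^\kappa$.*

*Proof.* Choose $t$ with $C_{\rm o}t^{\gamma-1}=P_X(E)/2$. The relevant propensity exceeds $t$ on at least half of the mass of $E$, so its integral over $E$ is at least $tP_X(E)/2$. ∎

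### A.2 Wide intervals

Fix $\Lambda\ge q$. For a dyadic cube $Q$ of side $h\le1$, let $Q^*$ be the concentric cube of side $3h$. Put
$$\tau_h=C_\tau\log n/(nh^{2\beta}),$$
with $C_\tau$ chosen below. Call $p\in\mathbb P_m$ *unseen* for $(a,Q)$ if $\nu_a(Q^*\cap\{|p|>1\})\le\tau_h$. Define the relatively open set
$$\mathcal B_a(Q)=\{x\in Q:\ |p(x)|>\Lambda\text{ for some unseen }p\}.$$

We use the relative deviation inequality [Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1].

**(F1)** For a VC class, with probability at least $1-1/n$, every member $S$ satisfies $nP(S)\le2\#\{\text{observations in }S\}+C\log n$. The constant depends only on the VC dimension.

**Lemma 2.**

*(a) For each $x$, with probability at least $1-2K/n$, $G_{\hat\pi(x)}(x)\le\min_a\{G_a(x)+2W_a(x)\}$.*

*(b) With probability at least $1-1/n$, for all $a$, $Q$ and $x\in Q$, the inequality $W_a(x)>2L_0(2h)^\beta\Lambda$ implies $x\in\mathcal B_a(Q)$.*

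*(c) $\nu_a(\mathcal B_a(Q))\le q(q+1)\tau_h$.*

*Proof.* (a) Condition on $(X_i,A_i)_{i\le n}$. By polynomial reproduction and (1), the first term of $\|w\|_x$ bounds the bias. By Assumption 3, the second bounds the noise with probability at least $1-2/n$. When all $K$ intervals cover, any $a$ with $W_a<\infty$ satisfies
$$\mu_{\hat\pi}\ge\hat\mu_{\hat\pi}-W_{\hat\pi}\ge\hat\mu_a-W_a\ge\mu_a-2W_a .$$

(b) Put $c_h=L_0(2h)^\beta$ and $t=2c_h\Lambda$. If $W_a(x)>t$, evaluation at $x$ lies outside the compact convex set of functionals $p\mapsto\sum_i w_ip(X_i)$ with $\|w\|_x\le t$. Separation and rescaling give $p\in\mathbb P_m$ with
$$p(x)>t,\qquad\sum_iw_ip(X_i)\le\|w\|_x\quad\text{for all }w .$$
Let $I=\{i:A_i=a,\ X_i\in Q^*,\ |p(X_i)|>2c_h\}$. Take $w_i=\operatorname{sign}p(X_i)$ on $I$ and $w_i=0$ elsewhere. Then
$$2c_h\#I\le c_h\#I+B\sqrt{2\#I\log n},$$
so $\#I\le2B^2c_h^{-2}\log n$. The sets $\{A=a,\ X\in\text{box},\ |p(X)|>1\}$ form a VC class. By (F1), $p/(2c_h)$ is unseen if $C_\tau$ is large enough. Its value at $x$ exceeds $\Lambda$.

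(c) Suppose $\mathcal B=\mathcal B_a(Q)$ has positive mass. Draw $Z_0,\dots,Z_q$ independently from $\nu_a$ conditioned on $\mathcal B$. Their $q+1$ evaluation functionals on $\mathbb P_m$ are linearly dependent. Dividing a dependence by its largest coefficient expresses one of them through the others with coefficients in $[-1,1]$. By symmetry, this is possible for $Z_0$ with probability at least $1/(q+1)$.

Given $Z_0=x$, choose an unseen $p$ with $|p(x)|>\Lambda\ge q$. The event just described forces $|p(Z_j)|>1$ for some $j\ge1$. Its conditional probability is therefore at most $q\tau_h/\nu_a(\mathcal B)$. Comparing the two bounds proves the claim. ∎

### A.3 Counting undecided cubes

Fix $H\ge2\max\{L,L_0\}$ and put $\Delta(r)=Hr^\beta$. A dyadic cube of side $r$ is *active* if some gap takes a value in $(\Delta(r),\Delta(2r)]$ on it.

Choose dyadic scales $1=r_0>\dots>r_J=h$. Put $r_{-1}=1$, $\lambda_j=r_{j-1}/r_j$ and $\Delta_j=\Delta(r_{j-1})$. Parents and ancestors refer to these scales.

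A cube of side $r_j$ is *calm* if each treatment satisfies $G_a\le4\Delta_j$ throughout the cube or $G_a>\Delta_j$ throughout it. Treatments of the first kind are its *contenders*. The cube $\mathcal X$ is calm, since gaps are at most $2L$. The *anchor* of an active cube of side $h$ is its smallest calm ancestor, possibly itself.

We use one fact on algebraic sets [Wongkew, 1993].

**(F2)** If a cube is divided into $\lambda^d$ equal subcubes, the zero set of a nonzero $p\in\mathbb P_m$ meets at most $C(d,m)\lambda^{d-1}$ of them.

**Lemma 3.** *Consider anchors $R=x_R+r_j[0,1]^d$ of side $r_j$.*

*(a) There is $C_1=C_1(d,\beta)\ge1$ such that, for contenders $a,b$ of $R$,*
$$F_{ab}(z)=\frac{(\mu_b-\mu_a)(x_R+r_jz)}{C_1\Delta_j}\in\mathcal H^\beta(1).$$

*(b) There are at most $C\lambda_j^{\beta(d+1)}r_j^{\alpha\beta-d}$ such anchors.*

*(c) Each is the anchor of at most $C^{J-j}(r_j/h)^{d-1}$ active cubes of side $h$.*

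*Proof.* (a) On $R$ we have $|\mu_b-\mu_a|\le4\Delta_j$. By (1), its Taylor polynomial at any point of $R$ is bounded by $5\Delta_j$ on $R$. Equivalence of norms on $\mathbb P_m$ bounds all rescaled derivatives by $C\Delta_j$. The rescaled Hölder constant is at most $2Lr_j^\beta\le\Delta_j$.

(b) The case $j=0$ is trivial, so let $j\ge1$. If a parent cube is not active, continuity shows that each gap is at most $\Delta_j$ throughout it or larger than $\Delta_j$ throughout it. Its children are then calm. So a cube that is not calm has an active parent, and $R$ is active.

Choose $x\in R$ and $a$ with $\Delta(r_j)<G_a(x)\le\Delta(2r_j)\le\Delta_j$, and let $b$ be optimal at $x$. Both treatments are contenders. By (a), $\mu_b-\mu_a$ is $C\Delta_j/r_j$-Lipschitz on $R$, and it exceeds $\Delta_j\lambda_j^{-\beta}$ at $x$. It is therefore positive on a subset of $R$ of volume at least $c(r_j\lambda_j^{-\beta})^d$. On that subset $0<G_a\le4\Delta_j$. By Assumptions 2 and 4, these subsets have total volume at most $C\Delta_j^\alpha\le C\lambda_j^\beta r_j^{\alpha\beta}$. Dividing gives the count.

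(c) Take a parent of side $r_{i-1}$, and Taylor polynomials $P_a$ of the responses at one of its points. Each has error at most $\Delta_i/2$ on the parent. A child that is not calm contains points $y,y'$ with $G_a(y)>4\Delta_i$ and $G_a(y')\le\Delta_i$ for some $a$. If $b$ is optimal at $y$, then $P_b-P_a-3\Delta_i$ is positive at $y$ and negative at $y'$. By (F2), at most $C\lambda_i^{d-1}$ children are not calm. Multiply these bounds over $i=j+1,\dots,J$. ∎

Summing over $j$, the number of active cubes of side $h$ is at most
$$
h^{1-d}\sum_{j=0}^JC^{J-j+1}\lambda_j^{\beta(d+1)}r_j^{\alpha\beta-1}. \tag{2}
$$

## B Bounded testing experiments

Let $1/h$ be a large integer and put $\delta=h^\beta$. Fix a smooth radial function $\psi$ that equals one for $\|z\|_2\le1/4$, vanishes for $\|z\|_2\ge1/2$, and has negative radial derivative in between. For centers $z_1,\dots,z_M$, put $\psi_j(x)=\psi((x-z_j)/h)$ and $Q_j=\{x\in\mathcal X:\|x-z_j\|\le h/2\}$. For $\omega\in\{0,1\}^M$, set

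$$
\mu_0=0,\qquad \mu_1=\zeta\Big(4\delta\sum_j\omega_j\psi_j-\delta-g\Big),\qquad\mu_a=-\zeta\quad(a\ge2).
$$

The function $g\ge0$ is specified below. The constant $\zeta>0$ is small enough that all responses lie in $\mathcal H^\beta(L)$ and are bounded by $B/2$. Potential outcomes take values $\pm B$ with these means, independently of $A$ given $X$. Hoeffding's lemma gives Assumption 3.

Each family specifies a set $S$ outside which treatment 1 is never optimal. Unless stated otherwise, covariates are uniform and $R_j=\{\psi_j=1,\ g\le\delta\}$.

- **I. Slab** ($\alpha\beta\le1$). Put $w=h\lfloor\delta^\alpha/h\rfloor$, $g=(x_1-w)_+^\beta$ and $S=\{x_1\le w\}$. The $Q_j$ are the grid cubes tiling $S$.
- **II. Strip.** Put $g=x_1$. The $z_j$ are the centers of $M\le h^{1-d}$ grid cells of the face $x_1=0$. Let $T=\{x_1\le3\delta\}\cap\bigcup_jQ_j$ and $P_X=(1-u)\mathrm{Unif}(\mathcal X)+u\,\mathrm{Unif}(T)$, where $0\le u\le\delta^\alpha/2$. Take $S=T$ or $S=\bigcup_jQ_j$.
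- **III. Corner.** Put $g=x_1+\dots+x_d$, $M=1$, $z_1=0$ and $S=\{g\le3\delta\}$.
- **IV. Strip with a third treatment** ($K\ge3$, $\alpha\beta>1$). Use all $h^{1-d}$ face centers and $g=0$. Put $w=\delta^\alpha$ and redefine $\mu_2=\zeta(x_1-w)$. Take $S=\{x_1\le4w\}$ and $R_j=\{\psi_j=1,\ x_1\le w\}$.

On $S$, put $e_1=P_X(S)^{\kappa-1}/K$. Off $S$, put $e_1=1/K$ if $S=\bigcup_jQ_j$ and $e_1=0$ otherwise. The other treatments share the remaining probability equally.

**Lemma 4.** *For permissive constants and small $h$, all these laws belong to $\mathcal P_\gamma$. When $S=\bigcup_jQ_j$, they belong to $\mathcal P_\gamma^{\rm all}$. There is $c_0>0$ such that, if $n\delta^2P_X(S)^\kappa\le c_0M$, every rule has expected regret at least $\zeta\delta P_X(\bigcup_jR_j)/4$ for some $\omega$.*

*Proof.* **1. Tails.** We have $e_*\ge1/K$ off $S$ and $e_*\ge P_X(S)^{\kappa-1}/K$ on $S$. Since $(\kappa-1)(\gamma-1)=1$, this gives $P\{e_*\le t\}\le(Kt)^{\gamma-1}$. The same argument applies to each $e_a$ when $S=\bigcup_jQ_j$.

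**2. Margin.** Treatments with response $-\zeta$ have gaps at least $\zeta$. For the others, it suffices to show that the event "two responses differ by at most $\zeta t$ and one of them is optimal" has probability at most $Ct^\alpha$ for $t\le1$.

In II and III, $\partial_1\mu_1\le-\zeta$. So $\{|\mu_1|\le\zeta t\}$ meets each line parallel to the first axis in length at most $2t$. Its probability is at most $2t+u\min\{1,t/\delta\}\le Ct^\alpha$.

In I, for $t\ge\delta/2$ the probability is at most $w+t^{1/\beta}\le Ct^\alpha$. For $t<\delta/2$, the event requires $|4\psi_j-1|\le t/\delta$ for some $j$. There the radial derivative of $\psi_j$ has magnitude at least $c/h$. The probability is thus at most $Cwt/\delta\le Ct^\alpha$.

In IV, $\partial_1(\mu_2-\mu_0)$ and $\partial_1(\mu_2-\mu_1)$ are at least $\zeta$, which handles those two pairs. The pair $(0,1)$ matters only on $S$, whose mass is $4w\le Ct^\alpha$ if $t\ge\delta/2$. For $t<\delta/2$, fix $x_1\le4w$, which is below $h/8$ for small $h$. Where $|4\psi_j-1|\le1/2$, the distance to $z_j$ in the remaining coordinates is at least $h/8$. The radial derivative in those coordinates therefore has magnitude at least $c/h$, and the probability is again at most $Cwt/\delta$.

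**3. Testing.** In every family $P_X(S\cap Q_j)=P_X(S)/M$. Flipping $\omega_j$ changes only $\mu_1$ on $Q_j$, by at most $4\zeta\delta$. The two sample laws thus have relative entropy at most
$$Cn\delta^2\nu_1(Q_j)\le Cn\delta^2P_X(S)^\kappa/M\le1/2$$
for small $c_0$. At $x\in R_j$, a rule loses at least $\zeta\delta$ unless it chooses treatment 1 exactly when $\omega_j=1$. By Pinsker's inequality, it errs with probability at least $1/4$ under uniform $\omega$. Integrate over $x$. ∎

## C Geometry proofs

A semialgebraic set has *complexity at most $A_0$* if it is defined by at most $A_0$ polynomial conditions of degree at most $A_0$. We use three published results.

**(F3) Yomdin–Gromov lemma** [Gromov, 1987; Pila and Wilkie, 2006]. For each $n_0$, a semialgebraic $\mathcal S\subset[0,1]^l$ of complexity at most $A_0$ is the union of the images of at most $C(l,A_0,n_0)$ maps $(0,1)^l\to\mathcal S$ of $C^{n_0+1}$ norm at most one.

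**(F4) Quantitative Sard theorem** [Yomdin, 1983; Yomdin and Comte, 2004, Chapter 7]. Let $T:\mathbb R^l\to\mathbb R^d$, $l\ge d$, be polynomial of degree at most $n_0$. Let $\Sigma\subset[0,1]^l$ be a set on which the decreasingly ordered singular values of $DT$ are bounded by $t_1,\dots,t_d$. Then $T(\Sigma)$ is covered by $C(l,d,n_0)\sum_{j=0}^dt_1\cdots t_j\eta^{-j}$ cubes of side $\eta$.

**(F5) Remez inequality** [Brudnyi and Ganzburg, 1973]. A polynomial $p$ of degree at most $n_0$ on $[0,1]^l$ satisfies $|\{|p|<t\sup|p|\}|\le C(l,n_0)t^{1/n_0}$.

Fix an integer $J\ge1$, and let $1/\eta\ge2$ be an integer. Constants in this appendix may depend on $J$, but not on $\eta$.

### C.1 Polynomial patches

**Lemma 5.** *Let $\mathcal S\subset[-A_0,A_0]^l$, $l\ge d$, have complexity at most $A_0$. Let $\mathrm{pr}$ be projection on the first $d$ coordinates, and let $1\le i\le d$. There is a set $E$, covered by $C\eta^{1-i-1/J}$ cubes of side $\eta$, with the following property. For each $y\in\mathrm{pr}(\mathcal S)\setminus E$ there is a polynomial map $\chi:[0,1]^i\to\mathbb R^l$ of degree at most $C$ such that:*

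- *$\chi(0)\in\mathcal S$ and $\mathrm{pr}\,\chi(0)=y$;*
- *every value of $\chi$ is within $C\eta^{\beta J}$ of $\mathcal S$;*
- *the columns of $D(\mathrm{pr}\,\chi)(0)$ span a parallelepiped of $i$-volume at least $\eta^{2d}/C$.*

*Proof.* Put $s=\eta^{1/(lJ)}/3$ and $n_0=\lceil\beta lJ^2\rceil$, so that $s^{n_0}\le\eta^{\beta J}\le\eta$. Apply (F3), after rescaling, to obtain at most $C$ maps $\varphi$ with derivatives bounded by $C$. Let $E$ consist of the values $\mathrm{pr}\,\varphi(u)$ at points $u$ where the $i$th singular value of $D(\mathrm{pr}\,\varphi)$ is at most $\eta$.

Divide $(0,1)^l$ into $C\eta^{-1/J}$ cubes of side at most $s$. On each, a Taylor polynomial of degree $n_0$ approximates $\mathrm{pr}\,\varphi$ within $C\eta$ in $C^1$. Apply (F4) to this polynomial, with $t_j=C$ for $j<i$ and $t_j=C\eta$ for $j\ge i$. The corresponding part of $E$ is covered by $C\eta^{1-i}$ cubes of side $\eta$.

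Now let $y=\mathrm{pr}\,\varphi(u_0)\notin E$. By Cauchy–Binet, some $i$ columns of $D(\mathrm{pr}\,\varphi)(u_0)$ span $i$-volume at least $\eta^i/C$. In each of those coordinates, move from $u_0$ toward the farther face, by up to $s$. This gives an $i$-cube inside $(0,1)^l$. Parametrize it by $[0,1]^i$, and let $\chi$ be the degree-$n_0$ Taylor polynomial at the origin of $\varphi$ on this cube. Its error is at most $Cs^{n_0}$. The required volume is at least $(s\eta)^i/C\ge\eta^{2d}/C$. ∎

### C.2 Charts inside a sublevel set

Put $h=\eta^J$. Let $F:\mathbb R^d\to\mathbb R^k$ be of class $C^m$, with
$$
\|F(y)-F(x)\|\le C\|y-x\|,\qquad\|F(y)-T_xF(y)\|\le C\|y-x\|^\beta . \tag{3}
$$
An *$r$-chart at $x$* is a polynomial map $\Phi:[0,1]^d\to\mathbb R^d$ of degree at most $C$ with
$$\Phi(0)=x,\qquad\|\Phi-x\|\le Cr,\qquad\|F\circ\Phi\|\le Cr^\beta .$$
Its *size* is $|\det D\Phi(0)|$. The constant in this definition will be enlarged a bounded number of times.

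Charts can be shrunk. The polynomial $(T_xF)\circ\Phi$ has bounded degree and is bounded by $Cr^\beta$, so it is $Cr^\beta$-Lipschitz. With (3), this gives, for $0<t\le1$ and $z\in[0,1]^d$,
$$
\|\Phi(tz)-x\|\le Ctr,\qquad\|F(\Phi(tz))-F(x)\|\le Ctr^\beta . \tag{4}
$$
In particular, if $\|F(x)\|\le s^\beta$ and $s\le r$, then $z\mapsto\Phi((s/r)^\beta z)$ is an $s$-chart.

**Lemma 6.** *Let $Z\subset\mathcal X$ consist of $M$ points at pairwise distance at least $h$, with $\|F\|\le h^\beta$ on $Z$. At least $M/C$ of them have an $h$-chart of size at least*
$$C^{-1}\eta^{2d^2+d(d+1)\beta}\,h^d(Mh^d)^{\beta-1}.$$

*Proof.* A *scale* is one of $1,\eta,\dots,\eta^J$. At scale $s$, partition $\mathcal X$ into half-open cubes of side $s$. Let $N(V,s)$ count those that meet $V$.

**1. Induction claim.** For $i=d,d-1,\dots,0$, there are $V\subset Z$ with $\#V\ge M/C$, a scale $r$ and a number $v>0$ such that:

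(a) every point of $V$ has an $r$-chart of size at least $C^{-1}\eta^{2d(d-i)}r^dv^{\beta-1}$;

(b) $N(V,s)\le C\eta^{-(d+1)(d-i)}\,vr^{-d}(r/s)^i$ at every scale $s\le r$.

For $i=d$, take $V=Z$, $r=v=1$ and $\Phi(z)=x+z$. Suppose the claim holds for some $i\ge1$. For each scale $s\le r$, put $v_s=v(s/r)^{d-i}$.

**2. A semialgebraic family of charts.** Let $x\in V$ lie in the $s$-cube $Q$ with corner $x_Q$, and let $\Phi$ be its chart from (a). Define
$$\Theta(z)=\frac{\Phi((s/r)^\beta z)-x_Q}{s}.$$
The singular values of $D\Phi(0)$ are at most $Cr$, so the product of the smallest $d-i$ of them is at least $(Cr)^{-i}$ times the size of $\Phi$. Together with (3) and (4), this shows that $\Theta$ has the following properties:

- its degree is at most $C$, and $\|\Theta\|\le C$ on $[0,1]^d$;
- $\|(T_{x_Q}F)(x_Q+s\Theta)\|\le Cs^\beta$ on $[0,1]^d$;
- the product of the $d-i$ smallest singular values of $D\Theta(0)$ is at least $\theta_s=C^{-1}\eta^{2d(d-i)}v_s^{\beta-1}$.

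Let $\mathcal S_Q$ be the set of coefficient vectors of all polynomial maps with these properties, listing the constant term first. It is bounded by $C$. By Tarski–Seidenberg, its complexity is at most $C$, whatever the values of $T_{x_Q}F$, $s$ and $\theta_s$. It satisfies $(x-x_Q)/s\in\mathrm{pr}(\mathcal S_Q)$.

Apply Lemma 5 to $\mathcal S_Q$. Call $x$ *good at $s$* if $(x-x_Q)/s$ lies outside the exceptional set, or if $s=r$.

**3. Good points have larger charts.** If $x$ is good at $s<r$, take $\chi$ from Lemma 5. Regard each $\chi(u)$ as a polynomial map and put
$$\Xi(u,z)=x_Q+s\,\chi(u)(z).$$
Then $\Xi(0,0)=x$ and $\|\Xi-x\|\le Cs$. Each value of $\Xi$ is within $C\eta^{\beta J}=Ch^\beta$ of a point $x_Q+s\Theta(z)$ with $\Theta\in\mathcal S_Q$. By (3), $\|F\circ\Xi\|\le Cs^\beta$.

At the origin, the $u$-derivatives of $\Xi$ span $i$-volume at least $s^i\eta^{2d}/C$. The $z$-derivative is $sD\Theta_0(0)$, where $\Theta_0=\chi(0)\in\mathcal S_Q$. Project it onto the orthogonal complement of the $u$-derivatives. By interlacing, the $d-i$ largest singular values of the projected matrix have product at least $s^{d-i}\theta_s$. By Cauchy–Binet, some $d-i$ projected columns span volume at least $s^{d-i}\theta_s/C$.

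Set the other $z$-variables to zero. The result is an $s$-chart at $x$ of size at least
$$
C^{-1}\eta^{2d(d-i+1)}s^dv_s^{\beta-1}. \tag{5}
$$
For $s=r$, such a chart is supplied by (a).

**4. Selection.** Assign to each $x\in V$ the smallest scale at which it is good. Let $r'$ be the most frequent value, $V'$ the set of points having it, and $v'=v_{r'}$. Then $\#V'\ge\#V/(J+1)$, and (5) gives (a) for $i-1$.

By (b), $N(V',r')\le C\eta^{-(d+1)(d-i)}v'r'^{-d}$. Passing from $r'$ to $\eta r'$ multiplies the count by at most $\eta^{-d}$. At every scale below $r'$, all points of $V'$ are exceptional. Each later step therefore multiplies the count by at most $C\eta^{1-i-1/J}$. There are at most $J$ steps, so
$$N(V',s)\le C\eta^{-d-1}(r'/s)^{i-1}N(V',r')\qquad(s\le r').$$
This is (b) for $i-1$.

**5. Conclusion.** Take $i=0$. Each $h$-cube contains at most $2^d$ points of $Z$, so (b) gives
$$v(h/r)^d\ge C^{-1}\eta^{d(d+1)}Mh^d .$$
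Shrinking the charts in (a) to scale $h$ multiplies their sizes by $(h/r)^{\beta d}$. The resulting sizes are at least $C^{-1}\eta^{2d^2}h^d\{v(h/r)^d\}^{\beta-1}$, which proves the lemma. ∎

## D Verification note

The proofs are not machine-checked. Their external inputs are (F1)–(F5) and textbook results, including Whitney extension, the Tarski–Seidenberg theorem, Bézout's bound and the area formula.

## E Proofs of the main results

**Proof of Theorem 3.**

**1. Normalization.** Choose $J$ with $\{2d^2+d(d+1)\beta\}/J\le\varepsilon/2$, and put $\eta=1/\lceil2h^{-1/J}\rceil$. Then $3^{-J}h\le\eta^J\le h$. Replacing $h$ by $\eta^J$ only shrinks the sets $U_i$, so assume $h=\eta^J$.

Extend each $F_j$ to $\mathbb R^d$ with Hölder norm at most $C$. Append the $2d$ functions $y_l$ and $1-y_l$ to the list. All these functions satisfy (3).

At each $x_i$, let $k_j\ge0$ be the least integer with $|F_j(x_i)|\le2^{k_j}h^\beta$. There are at most $(C\log(2/h))^{k+2d}$ possible vectors $(k_j)$. Keep the points that share the most frequent vector, and apply Lemma 6 to $F=(2^{-k_j}F_j)_j$. We obtain points whose charts have total size at least
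$$C^{-1}h^\varepsilon(Mh^d)^\beta .$$
It suffices to show that, for each such point $x=x_i$, $|U_i|$ is at least a constant times the size of its chart $\Phi$.

**2. Moving into the cube.** Let $\zeta>0$ be a small constant. Shrinking $\Phi$ by a constant factor and using (4), we may assume that
$$\|\Phi-x\|\le\zeta h,\qquad|F_j\circ\Phi-F_j(x)|\le\zeta\max\{|F_j(x)|,h^\beta\}$$
for every $j$, including the appended functions. Let $\sigma_l=1$ if the $l$th coordinate of $x$ is at most $1/2$, and $\sigma_l=-1$ otherwise. For $t\in[0,1]$, put
$$\Phi_t=\Phi+4\zeta h^\beta t\,\sigma .$$
For $t\ge1/2$, the bounds on the appended functions show that $\Phi_t$ takes values in $\mathcal X$. Also $\|\Phi_t-x\|\le5\zeta h<h/2$. If $F_j(x)\ge h^\beta$, then
$$F_j\circ\Phi_t\ge(1-\zeta)F_j(x)-C\zeta h^\beta>0 .$$

**3. Volume.** The functions $p_{ij}(\Phi_t(z))$ and $\det D\Phi(z)$ are polynomials of bounded degree in $(z,t)$. By (F5), outside a subset of $[0,1]^{d+1}$ of measure $1/4$, each has absolute value at least $1/C$ times its absolute value at the origin. So for some $t\ge1/2$, these inequalities hold on a set $\Omega\subset[0,1]^d$ of measure at least $1/2$.

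For $C_*\ge C$, we have $\Phi_t(\Omega)\subset U_i$. By Bézout's bound, each point has at most $C$ nondegenerate preimages under $\Phi_t$. The area formula gives $|U_i|\ge|\det D\Phi(0)|/C$. ∎

**Proof of Theorem 1(i).**

Fix $\varepsilon\in(0,1)$. Take $\Lambda\ge\max\{q,C_*\}$, where $C_*$ comes from Theorem 3 with $k=K^2$. Put $H=\max\{2L,\,2^{\beta+3}L_0\Lambda\}$. We write $a\lessapprox b$ for $a\le C_\varepsilon h^{-C_0\varepsilon}b$, where $C_0$ does not depend on $\varepsilon$.

**1. Reduction to one level.** For a dyadic cube $Q$ of side $h$, let $E(Q)$ be the set of $x\in Q$ such that:

- some gap at $x$ lies in $(\Delta(h),\Delta(2h)]$;
- $x\in\mathcal B_a(Q)$ for every $a$ with $G_a(x)\le\Delta(h)/2$.

Call $Q$ *bad* if $E(Q)\neq\emptyset$, and put $E_h=\bigcup_QE(Q)$. These sets are deterministic, and bad cubes are active.

Suppose the events of Lemma 2(a) and (b) hold, and the gap of $\hat\pi(x)$ lies in $(\Delta(h),\Delta(2h)]$. Every $a$ with $G_a(x)\le\Delta(h)/2$ then has $W_a(x)>\Delta(h)/4\ge2L_0(2h)^\beta\Lambda$. Hence $x\in E_h$. By Fubini's theorem,
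$$
\mathbb E\operatorname{Reg}(\hat\pi)\le\frac Cn+C\sum_hh^\beta P_X(E_h), \tag{6}
$$
where the sum is over the $O(\log n)$ dyadic $h\le1/2$ with $h^\beta\ge1/n$.

Fix such an $h$ with $M\ge1$ bad cubes. Put
$$\delta=h^\beta,\qquad v=Mh^d,\qquad u=(M\tau_h)^{1/\kappa}.$$
Lemma 2(c) gives $P\{X\in E_h,\ G_A(X)=0\}\le CM\tau_h$. By Lemma 1 and the margin condition,
$$
P_X(E_h)\le C\min\{\delta^\alpha,u\},\qquad\frac{\log n}{n}\asymp\frac{u^\kappa\delta^2}{M}. \tag{7}
$$
Define $\Psi(y,M)=\delta^{1-2\rho}y^{1-\kappa\rho}M^\rho$. Then (7) gives
$$
\delta y\le C(\log n/n)^\rho\,\Psi(y,M)\qquad(0<y\le u). \tag{8}
$$
By the definition of $\rho$,
$$
\Psi(\delta^\alpha,h^{\xi-d})\le1,\qquad\Psi(\delta,h^{1-d})\le1,\qquad\Psi(\delta^d,1)\le1. \tag{9}
$$
It suffices to show that $\Psi(y,M)\lessapprox1$ for $y=u$ or for $y=\min\{\delta^\alpha,u\}$.

**2. Counting.** In Lemma 3, choose scales with $J\le\lceil1/\varepsilon\rceil$ and $\lambda_j\le2h^{-\varepsilon}$. At least $M/(J+1)$ bad cubes have anchors of one common side $r=r_j\in[h,1]$. If $N_0$ is the number of these anchors, Lemma 3(b) and (c) give
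$$
N_0r^d\lessapprox r^{\alpha\beta},\qquad h^d\le v\lessapprox hr^{\xi-1}\le h^\xi . \tag{10}
$$

Suppose $\kappa\rho\le1$. Then $\Psi$ is nondecreasing in both arguments. Take $y=\min\{\delta^\alpha,u\}$. The bound $M\lessapprox h^{\xi-d}$ and (9) finish this case. From now on assume $\kappa\rho>1$.

**3. The volume inequality inside an anchor.** Let $R$ be one of the $N_0$ anchors, and let it anchor $M_R$ bad cubes. Select at least $2^{-d}M_R$ of these, say $Q_i$, at pairwise distance at least $h$. Choose $x_i\in E(Q_i)$. For every $a$ with $G_a(x_i)\le\Delta(h)/2$, choose a polynomial $p_{ia}$ that is unseen for $(a,Q_i)$ and satisfies $|p_{ia}(x_i)|>\Lambda$.

Rescale $R$ to the unit cube. Apply Theorem 3 to the functions $F_{ab}$ of Lemma 3(a) and the polynomials $p_{ia}$, padded with zeros, at the resolution $\tilde h$ defined by
$$\tilde h^\beta=\frac{\Delta(h)}{2C_1\Delta_j}.$$
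Here $\tilde h\le h/r\lessapprox\tilde h$. Scaling back gives disjoint sets $U_i\subset R\cap Q_i^*$ with
$$\sum_i|U_i|\gtrapprox r^d\{M_R(h/r)^d\}^\beta .$$

Let $a$ be optimal at some $y\in U_i$, and let $b$ be optimal at $x_i$. Both are contenders of $R$. If $G_a(x_i)>\Delta(h)/2$, then $F_{ab}$ exceeds $\tilde h^\beta$ at the rescaled point $x_i$. This forces $\mu_b(y)>\mu_a(y)$, a contradiction. So $p_{ia}$ is defined, and $|p_{ia}(y)|>\Lambda/C_*\ge1$. Since $p_{ia}$ is unseen,
$$P\{X\in U_i,\ G_A(X)=0\}\le K\tau_h .$$

Let $U$ be the union of all the $U_i$ over the $N_0$ anchors. Assumption 2 and Lemma 1 give $|U|^\kappa\le CM\tau_h$, that is, $|U|\le Cu$. Convexity of $t\mapsto t^\beta$ and (10) now give
$$
u\gtrapprox(N_0r^d)^{1-\beta}v^\beta\gtrapprox v^\beta r^{-\alpha\beta(\beta-1)}. \tag{11}
$$

**4. Optimization.** Since $\kappa\rho>1$, $\Psi$ is decreasing in its first argument. By (11), $\Psi(u,M)\lessapprox\Gamma(v,r)$, where
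$$\Gamma(v,r)=\Psi\big(v^\beta r^{-\alpha\beta(\beta-1)},\,vh^{-d}\big).$$
This is a monomial in $(v,r)$ and is nondecreasing in $r$. By (10),
$$\Gamma(v,r)\lessapprox\max\{\Gamma(h^d,r),\ \Gamma(hr^{\xi-1},r)\}.$$

The first term is at most $\Gamma(h^d,1)=\Psi(\delta^d,1)$. If $\alpha\beta\ge1$, the second is at most $\Gamma(h,1)=\Psi(\delta,h^{1-d})$. If $\alpha\beta<1$, the second is a monomial in $r\in[h,1]$. Its endpoint values are $\Psi(\delta^\alpha,h^{\xi-d})$ at $r=h$ and $\Psi(\delta,h^{1-d})$ at $r=1$. By (9), all these values are at most one.

Thus each term of the sum in (6) is $\lessapprox(\log n/n)^\rho$. Since $h^{-1}\le n$ and $\varepsilon$ is arbitrary, the first assertion follows.

**5. Logarithmic refinement.** Fix any $\varepsilon$ in the choice of $\Lambda$. If $\gamma\ge2$, then $\kappa\le2$ and $\kappa\rho\le\kappa\rho_1\le1$. By the argument of Step 2, it suffices to bound (2) by $Ch^{\xi-d}(\log(2/h))^C$.

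If $\alpha\beta<1$, take $\lambda_j=\lambda$ for $j\ge2$ and $\lambda_1\le\lambda$. Here $\lambda$ is a fixed power of two, so large that the constant in (2) satisfies $C\lambda^{\alpha\beta-1}\le1/2$. The sum is geometric, and (2) is $O(h^{\alpha\beta-d})$.

If $\alpha\beta>1$, put $\vartheta=(\alpha\beta-1)/\{\beta(d+1)\}$. Let $\lambda_j$ be the largest power of two not exceeding $2r_{j-1}^{-\vartheta}$, shortening the last step if necessary. Then $\lambda_j^{\beta(d+1)}r_j^{\alpha\beta-1}\le C$ and $J\le C+C\log\log(4/h)$. So (2) is at most $Ch^{1-d}(\log(2/h))^C$. ∎

**Proof of the upper bound in Theorem 2.** Use (6) and (7). In each bad cube $Q$, some treatment $a$ has an unseen polynomial with $\sup_Q|p|>\Lambda$. If $\Lambda$ is a large enough constant, (F5) gives $|p|>1$ on at least half of $Q$.

The same $a$ works for at least $M/K$ cubes. Apply the second part of Lemma 1 to the union of the corresponding sets. It gives $v^\kappa\le CM\tau_h$, so $h^d\le Mh^d\le Cu$. By (7),
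$$\log n/n\ge c\,u^{\kappa-1}\delta^{2+d/\beta}.$$

If $\alpha\ge d/\beta$, then $\log n/n\ge c\delta^{2+\kappa d/\beta}$, and so $\delta^{1+\alpha}\le C(\log n/n)^{\rho_{\rm all}}$.

Otherwise $y=\min\{\delta^\alpha,u\}$ lies between $c\delta^{d/\beta}$ and $\delta^\alpha$, and
$$\delta y\,(\log n/n)^{-\rho_{\rm all}}\le C\delta y\,\big(y^{\kappa-1}\delta^{2+d/\beta}\big)^{-\rho_{\rm all}}.$$
The right side is a monomial in $y$. By the definition of $\rho_{\rm all}$, it is bounded at both endpoints. Summing over $h$ proves the bound. ∎

**Proof of the lower bounds in Theorems 1 and 2.** Apply Lemma 4 with the following choices. The last three columns give orders of magnitude.

| Exponent | Family | $M$ | $P_X(S)$ | $P_X(\bigcup_jR_j)$ |
|---|---|---|---|---|
| $\rho_1$, $\alpha\beta\le1$ | I | $\delta^\alpha h^{-d}$ | $\delta^\alpha$ | $\delta^\alpha$ |
| $\rho_1$, $\alpha\beta>1$ | II with $S=T$, $u=\delta^\alpha/2$; or IV | $h^{1-d}$ | $\delta^\alpha$ | $\delta^\alpha$ |
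| $\rho_2$ | II with $S=T$, $u=0$ | $h^{1-d}$ | $\delta$ | $\delta$ |
| $\rho_3$ | III | $1$ | $\delta^d$ | $\delta^d$ |
| $\phi_{\rm all}(s)$, $1\le s\beta\le d$ | II with $S=\bigcup_jQ_j$, $u=\delta^{\max\{\alpha,s\}}/2$ | $\lfloor\delta^sh^{-d}\rfloor$ | $\delta^s$ | at least $\delta^{\max\{\alpha,s\}}$ |

In each row, $\delta^2P_X(S)^\kappa/M\asymp\delta^D$, where $D$ is the denominator of the exponent in Definition 2. Choose $h$ so that $\delta$ is of order $n^{-1/D}$ and the condition of Lemma 4 holds. The last column then gives the claimed rate.

The first four rows prove Theorem 1(ii). The covariate law and propensities do not depend on $\omega$. Covariates are uniform in the first, third and fourth rows and in family IV, and $\rho_1=\rho_2$ when $\alpha=1$. This proves the additional assertions.

The first and last rows lie in $\mathcal P^{\rm all}_\gamma$, and $\rho_1=\phi_{\rm all}(\alpha)$ when $\alpha\beta\le1$. They prove the lower bound in Theorem 2. ∎

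**Proof of Corollary 1.**

(c) The inequality $\kappa\le2+(d-\xi)/\beta$ is equivalent to $\kappa\rho_1\le1$. In that case $1+s-\rho_1\{2+s\kappa+(d-b)/\beta\}$ is nondecreasing in $s$ and $b$ and vanishes at $(\alpha,\xi)$. Hence $\rho=\rho_1$.

The function $s\mapsto\phi(s,s)$ is nonincreasing if $\kappa\ge2+(d+1)/\beta$ and increasing otherwise. Also $\rho_1\ge\phi(\alpha,\alpha)$, since $\xi\ge\alpha$. This gives $\rho=\rho_3$ above the second threshold and $\rho_2\le\rho_3$ below it. Finally, $s\mapsto\phi(s,1)$ is nonincreasing when $\kappa\ge2+(d-1)/\beta$, which gives $\rho_2\le\rho_1$ there if $\xi=1$.

(a) If $\kappa<2$, then $\rho=\rho_1$ by (c), and the stated inequality is a rearrangement of $\rho_1>1/2$. If $\kappa\ge2$, the inequality fails and $\rho\le\rho_3\le1/2$.

(b) Comparing denominators shows that the first candidate in $\rho_{\rm all}$ is at least $\rho_1$, with equality exactly when $\alpha\beta\le1$. This settles the case where the first candidate is the minimum.

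The second candidate is strictly smaller than the first only if $\alpha<d/\beta$ and $\kappa>3+d/\beta$. It then equals $(1+d/\beta)/(2+\kappa d/\beta)$. This exceeds $\rho_3$, because $(1+s)/(2+\kappa s)$ is strictly decreasing in $s$ for $\kappa>2$. Thus $\rho<\rho_{\rm all}$, and if $\alpha\beta\le1$ then also $\rho<\rho_1$. ∎
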